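# Linear Convergence of FedAvg for Overparameterized Multi-Layer Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Khanduri, Zhang, Yi and Hong (2023) showed that FedAvg with stochastic local updates reduces the expected training loss at a linear rate on a pyramidal network with one wide layer, however the data are divided among the clients. This note gives a short, self-contained proof of their theorem, with the same initialization. After a change of scale, the Jacobian of the network is almost constant on any prescribed ball, and a single estimate for one communication round gives the rate. In the original proof the initialization depends on the target accuracy. A further elementary argument removes that dependence, so that one initialization and one step size give linear convergence in expectation for all time.

## 1 Introduction

FedAvg (McMahan et al., 2017) trains a shared model by letting each client take several gradient steps on its own data and then averaging the results. When the clients hold different kinds of data, their local models drift apart, and most analyses control the drift by assuming that the local gradients are similar. Song et al. (2023, Theorem 1) dispense with that assumption for networks whose first hidden layer has at least as many neurons as there are training samples.

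Their proof bounds the ratio of stochastic to full gradients, computes smoothness constants for the local and global losses, and tracks singular values layer by layer. These estimates feed a nested induction with seven invariants across rounds and five within each round. How much of this is needed?

Their initialization makes the second layer small and the later layers large. In suitable coordinates, the network is then close to a *linear* model in the second-layer weights. This can be checked once, without reference to the algorithm. The contributions of this note are as follows.

- **A short proof.** The theorem follows from a one-round estimate for nearly linear least squares (Proposition 1) and one application of the chain rule (Lemma 1). No gradient ratios or smoothness constants are needed, and no singular values are tracked during training.
- **An initialization independent of the accuracy.** With one more lemma, the iterates stay in a fixed ball for *every* sequence of mini-batches. The expected loss then tends to zero linearly, with no conditioning on a good event (Theorem 2).

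**Related Work: Federated Learning.** Huang et al. (2021) and Deng et al. (2022) analyze FedAvg on networks of large polynomial width. Jian and Liu (2025) linearize full-gradient FedAvg by letting all hidden widths grow. Maralappanavar et al. (2025) obtain linear rates by assuming interpolation and a Polyak–Łojasiewicz inequality.

**Overparameterized Neural Networks.** The architecture, the initialization and the use of the second-layer gradient are taken from Nguyen and Mondelli (2020), who treat centralized gradient descent. Nguyen (2021) gives a short proof for gradient descent when the last hidden layer is wide, by expanding the squared residual as is done here. The change of scale is the *lazy training* idea of Chizat et al. (2019). Oymak and Soltanolkotabi (2019) work with nearly constant Jacobians, and with potentials that combine the residual and the distance travelled. Their SGD guarantee, like that of Liu et al. (2022), allows a small probability of leaving the ball.

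**Products of Matrices.** Lemma 2, which is used only for Theorem 2, is a special case of the bounded-variation results of Vladimirov et al. (2000). Its proof is included and follows the induction used for products of projections; see Güntürk and Thao (2019). Building a norm from the lengths of trajectories is an idea of Beyn and Elsner (1997).

## 2 Problem Setup

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $^*$ denotes the adjoint.

The rows of $X\in\mathbb R^{N\times n_0}$ and $Y\in\mathbb R^{N\times n_L}$ are the inputs and labels. They are partitioned among $K$ clients. Client $k$ holds $N_k$ rows and has weight $p_k=N_k/N$. For $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{n_{l-1}\times n_l}$, the network is

$$F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\quad(1\le l<L),\qquad F_L=F_{L-1}W_L,$$

and the training loss is $\Phi(\theta)=\frac1{2N}|F_L(\theta)-Y|^2$.

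## 3 The FedAvg Algorithm

Represent a mini-batch by the diagonal $N\times N$ matrix $B$ whose $i$th entry is the fraction of the batch occupied by sample $i$. The gradient of the mini-batch loss is then

$$g(\theta,B)=DF_L(\theta)^*B\,(F_L(\theta)-Y).$$

Let $\bar B_k$ represent the whole data set of client $k$. Let $\mathcal B$ be the finite set consisting of the $\bar B_k$ and all batches of size $m$. Then

$$0\preceq B\preceq I\quad(B\in\mathcal B),\qquad \sum_k p_k\bar B_k=\frac1N I. \tag{1}$$

Nothing else about the partition will be used.

FedAvg-SGD starts from $\bar\theta^0=\theta^0$. In round $t$, each client starts at $\bar\theta^{rt}$ and takes $r$ steps $\theta\leftarrow\theta-\eta\,g(\theta,B)$, drawing a batch from its own data at each step. The server averages the endpoints with weights $p_k$ to obtain $\bar\theta^{r(t+1)}$. FedAvg-GD is the case in which client $k$ always uses $\bar B_k$.

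**Assumption 1.** At each local step of client $k$, the conditional mean of $g(\theta,B)$ given the past is $g(\theta,\bar B_k)$.

Expectations are over the mini-batches, with $\theta^0$ fixed.

## 4 Convergence Analysis

The remaining assumptions are also those of Song et al.

**Assumption 2.** $n_1\ge N$ and $n_2\ge n_3\ge\dots\ge n_L\ge1$.

**Assumption 3.** There is $\gamma\in(0,1)$ such that $\gamma\le\sigma'(x)\le1$ and $|\sigma(x)|\le|x|$ for all $x$. The derivative $\sigma'$ is Lipschitz.

The argument has three steps.

**[Step 1]** If the Jacobian is close to a fixed surjective map, one round contracts the expected loss (Proposition 1).

**[Step 2]** The initialization provides this closeness on any prescribed ball (Lemma 1). This proves the theorem of Song et al. (Theorem 1).

**[Step 3]** A single ball suffices for all time, which strengthens the theorem (Theorem 2).

For Step 1, fix a scale $s>0$ and write

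$$\theta=\theta^0+u/s,\qquad e(u)=F_L(\theta^0+u/s)-Y,\qquad h=s^2\eta .$$

In these coordinates FedAvg starts at $u=0$, takes local steps $u\leftarrow u-h\,De(u)^*Be(u)$, and averages as before. The loss is $|e(u)|^2/(2N)$.

Let $J$ be a linear map from parameters to residuals such that, for some $\nu>0$,

$$|J^*z|^2\ge\nu|z|^2\quad\text{for all }z\in\mathbb R^{N\times n_L}. \tag{2}$$

Define the constants and the step size by

$$M=2\|J\|,\qquad \tau=\frac{\nu}{11NM^4},\qquad c=\frac{\tau\nu}{N},\qquad h=\frac\tau r. \tag{3}$$

Since $\nu\le M^2/4$, we have $\tau M^2\le\frac12$ and $0<c<1$. The closeness condition, for a radius $R$ and a tolerance $0<\delta\le\tau M^3$, is

$$\|De(u)-J\|\le\delta\quad\text{whenever }|u|\le R. \tag{4}$$

As $\delta\le M/2$, it implies that on this ball

$$\|De\|\le M,\qquad |e(w)-e(u)|\le M|w-u|,\qquad |e(w)-e(u)-J(w-u)|\le\delta|w-u|. \tag{5}$$

**Proposition 1.** *Suppose Assumption 1 and (2)–(4) hold. Let a round start at $u$, put $z=e(u)$, and suppose $|u|+|z|/M\le R$. Then the output $u^+$ of the round always satisfies $|u^+-u|\le|z|/M$ and $|e(u^+)|\le2|z|$. Conditionally on the earlier rounds,*

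$$\mathbb E|e(u^+)|^2\le(1-c)|z|^2 .$$

*Proof.* Let $u_k^v$ be the iterate of client $k$ after $v\le r$ local steps. We claim that

$$|u_k^v-u|\le2vhM|z|\le|z|/M,\qquad |e(u_k^v)-z|\le2\tau M^2|z|\le|z|. \tag{6}$$

The first bound places $u_k^v$ in the ball, and so implies the second by (5). The second shows that the next step has length at most $2hM|z|$. Hence (6) follows by induction on $v$. Averaging shows that $d=u^+-u$ satisfies $|d|\le2\tau M|z|\le|z|/M$. With (5), this gives the first two assertions.

By Assumption 1, the gradient used at $u_k^v$ has conditional mean $De(u_k^v)^*\bar B_ke(u_k^v)$. This differs from $J^*\bar B_kz$ by at most

$$M|e(u_k^v)-z|+\delta|z|\le3\tau M^3|z|.$$

Multiply by $-hp_k$, sum over the clients and their $r$ steps, and use (1):

$$\Big|\mathbb E d+\frac\tau NJ^*z\Big|\le3\tau^2M^3|z|. \tag{7}$$

Expanding the square and using (5) gives

$$|e(u^+)|^2\le|z|^2+2\langle J^*z,d\rangle+2\delta|z||d|+M^2|d|^2\le|z|^2+2\langle J^*z,d\rangle+8\tau^2M^4|z|^2 .$$

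Take expectations and apply (7), (2) and $\|J\|=M/2$:

$$\mathbb E|e(u^+)|^2\le\Big(1-\frac{2\tau\nu}N+11\tau^2M^4\Big)|z|^2=(1-c)|z|^2.\qquad\square$$

Step 2 is the only place where the network enters.

**Initialization Strategy.** Let $L\ge3$. Fix $W_1^0$ such that $H=\sigma(XW_1^0)$ has smallest singular value $\underline\alpha_0>0$. Fix matrices $Q_l\in\mathbb R^{n_{l-1}\times n_l}$ of full column rank for $3\le l\le L$, as Assumption 2 permits. For $\zeta\ge1$, take

$$s=\zeta^{L-2},\qquad W_l^0=\zeta Q_l\quad(3\le l\le L),\qquad\text{any }W_2^0\text{ with }\|W_2^0\|\le1/s. \tag{8}$$

Song et al. take each $Q_l$ to be an identity matrix padded with zeros. They draw $W_2^0$ from a Gaussian of sufficiently small variance, which meets (8) with high probability. Their construction also uses $L\ge3$ and $\underline\alpha_0>0$. Appendix A.4 covers the remaining cases of their statement.

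Define three objects that do not depend on $\zeta$, where $u=(U_1,\dots,U_L)$:

$$Ju=\sigma'(0)^{L-2}HU_2Q_3\cdots Q_L,$$

$$\nu=\gamma^{2(L-2)}\underline\alpha_0^2\prod_{l=3}^L\sigma_{\min}(Q_l)^2,\qquad a=|Y|+|X|\,\|W_1^0\|\prod_{l=3}^L\|Q_l\| .$$

**Lemma 1.** *Under Assumptions 2 and 3 and initialization (8), inequality (2) holds and $|e(0)|\le a$. For any $R,\delta>0$, condition (4) holds for all sufficiently large $\zeta$.*

The proof is in Appendix A.1. To state the main result, put

$$\underline\lambda_{3\to L}=\prod_{l=3}^L\sigma_{\min}(W_l^0),\qquad \mu=\frac rN\gamma^{2(L-2)}\underline\lambda_{3\to L}^2\,\underline\alpha_0^2=\frac{rs^2\nu}{N}.$$

The step size prescribed by (3) is exactly $\eta=c/\mu$.

**Theorem 1.** *Let Assumptions 1–3 hold, and run FedAvg-SGD from (8) with $\eta=c/\mu$. For every $T$ there is $\zeta_0$ such that, for all $\zeta\ge\zeta_0$,*

$$\mathbb E\,\Phi(\bar\theta^{rt})\le(1-\mu\eta)^t\,\Phi(\theta^0),\qquad 0\le t\le T. \tag{9}$$

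*In particular, for $0<\epsilon<a^2/(2N)$, the choice $T=\lceil c^{-1}\log(a^2/(2N\epsilon))\rceil$ gives $\mathbb E\,\Phi(\bar\theta^{rT})\le\epsilon$.*

The proof, in Appendix A.2, consists of choosing a ball that the iterates cannot leave in $T$ rounds.

**Remark 1.** Song et al. state that $\mathbb E\,\Phi(\bar\theta^{r(t+1)})\le(1-\mu'\eta)^t\Phi(\theta^0)$ for $0\le t<T$. Their constant is $\mu'=4^{-(L-1)}\mu$ in their appendix and half of that in their main text. Since $\mu'<\mu$, (9) implies both versions. The product $\mu'\eta\in(0,1)$ is independent of $\epsilon$, as their $O(\log(1/\epsilon))$ bound on the number of rounds requires. The constant $c$ is also independent of $r$, $m$, $K$ and the partition of the data.

In Theorem 1, as in the original proof, the scale of the initialization depends on $\epsilon$. Step 3 removes this dependence with the following fact.

**Lemma 2.** *Let $\mathcal A$ be a finite set of symmetric matrices with $0\preceq A\preceq I$. There is a constant $C_{\mathcal A}$ such that every finite trajectory $x_{j+1}=x_j-A_jx_j$ with $A_j\in\mathcal A$ satisfies $\sum_j|x_{j+1}-x_j|\le C_{\mathcal A}|x_0|$.*

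Thus SGD on the linear model can travel only a bounded distance, whichever batches it sees. Appendix A.3 shows that the resulting confinement survives both averaging and a small nonlinearity.

**Theorem 2.** *In Theorem 1, $\zeta_0$ can be chosen independently of $T$. Hence one initialization and one step size give (9) for all $t\ge0$.*

Full gradients satisfy Assumption 1, so the full-gradient corollary of Song et al. follows as well.

**Corollary 1.** *Under Assumptions 2 and 3, FedAvg-GD with the initialization and step size of Theorem 2 satisfies $\Phi(\bar\theta^{rt})\le(1-\mu\eta)^t\Phi(\theta^0)$ for all $t\ge0$.*

**Remark 2.** The proofs use only the continuity of $\sigma'$, not its Lipschitz constant. The step size and the rate are explicit. The threshold $\zeta_0$ is not estimated here and may be large.

## Appendix A: Proof of Main Results

### A.1 Proof of Lemmas

**Proof of Lemma 1.** The second block of $J^*z$ is $\sigma'(0)^{L-2}H^\top z\,(Q_3\cdots Q_L)^\top$. By Assumption 2, each of $H^\top,Q_3,\dots,Q_L$ has at least as many rows as columns, so it multiplies lengths by at least its smallest singular value. Together with $\sigma'(0)\ge\gamma$, this gives (2).

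Since $|\sigma(x)|\le|x|$,

$$|F_l|\le|F_{l-1}W_l|\le|X|\prod_{q\le l}\|W_q\|. \tag{10}$$

Taking $l=L$ at $\theta^0$ gives $|e(0)|\le a$.

Now let $\zeta\to\infty$. All limits and bounds below are uniform over $|u|\le R$ and over the choice of $W_2^0$. At $\theta=\theta^0+u/s$,

$$W_1\to W_1^0,\qquad \|W_2\|\le(1+R)/s,\qquad W_l/\zeta\to Q_l\quad(l\ge3).$$

For $2\le l<L$, (10) gives $|F_{l-1}W_l|=O(\zeta^{l-L})\to0$.

Write $\odot$ for the entrywise product. By the chain rule, the derivative of $e$ with respect to its $l$th block is

$$U\mapsto s^{-1}\,S_L\circ\dots\circ S_{l+1}(F_{l-1}U),\qquad S_q(Z)=\big(\sigma'(F_{q-2}W_{q-1})\odot Z\big)W_q .$$

For $l\ne2$, its norm is at most $s^{-1}|X|\prod_{q\ne l}\|W_q\|$. This is $O(1/s)$, because the factor $\|W_2\|=O(1/s)$ offsets the at most $L-2$ factors of order $\zeta$.

For $l=2$, distribute $s^{-1}=\zeta^{-(L-2)}$ among $S_3,\dots,S_L$. Each $S_q/\zeta$ tends to the map $Z\mapsto\sigma'(0)ZQ_q$, and $F_1\to H$. Hence $De(u)\to J$. $\square$

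**Proof of Lemma 2** (needed only for Theorem 2). We prove a stronger claim by induction on the size of $\mathcal A$: the length $\ell$ of any trajectory $x_0,\dots,x_n$ satisfies

$$\ell^2\le C_{\mathcal A}^2\big(|x_0|^2-|x_n|^2\big). \tag{11}$$

This is trivial for the empty family. Since $A^2\preceq A$, a single step satisfies

$$|Ax|^2\le|x|^2-|x-Ax|^2. \tag{12}$$

In particular, $|x_j|$ is nonincreasing. The component of $x_j$ in the common kernel of $\mathcal A$ is constant and affects neither side of (11). We may therefore work in the orthogonal complement of that kernel, where $|x|\le b\max_{A\in\mathcal A}|Ax|$ for some constant $b$.

Cut the trajectory into consecutive blocks, ending a block as soon as every member of $\mathcal A$ has occurred in it. The final block may be incomplete. Apart from its last step, each block uses a proper subfamily. By the induction hypothesis and (12), there is a constant $C'$, depending only on $\mathcal A$, such that a block from $x$ to $x'$ of length $\ell'$ satisfies

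$$\ell'^2\le C'\big(|x|^2-|x'|^2\big)\le2C'|x|\,\big(|x|-|x'|\big).$$

In a complete block, each $A$ is applied at some point $x_j$, so $|Ax|\le|x-x_j|+|Ax_j|\le\ell'$. Thus $|x|\le b\ell'$, and therefore $\ell'\le2C'b\,(|x|-|x'|)$. Summing over the complete blocks and adding the incomplete one gives

$$\ell\le2C'b\,\big(|x_0|-|x_n|\big)+\sqrt{C'\big(|x_0|^2-|x_n|^2\big)}.$$

Since $(|x_0|-|x_n|)^2\le|x_0|^2-|x_n|^2$, this proves (11). $\square$

### A.2 Proof of Theorem 1

Apply Lemma 1 with $R=2^Ta/M$ and $\delta=\tau M^3$. Let $u_t$ be the server iterate after $t$ rounds. We claim that, for $t\le T$,

$$|e(u_t)|\le2^ta,\qquad |u_t|\le(2^t-1)a/M .$$

These bounds hold at $t=0$. If they hold at some $t<T$, then $|u_t|+|e(u_t)|/M\le R$, so Proposition 1 applies and gives them at $t+1$.

Each of the first $T$ rounds therefore multiplies the expected loss by at most $1-c=1-\mu\eta$, which is (9). The last assertion follows from $\Phi(\theta^0)\le a^2/(2N)$. $\square$

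### A.3 Proof of Theorem 2

Let $\Psi(z)$ be the greatest distance that SGD on the linear model can travel from the residual $z$:

$$\Psi(z)=\sup\sum_j|d_j|,\qquad z_0=z,\quad d_j=-hJ^*B_jz_j,\quad z_{j+1}=z_j+Jd_j .$$

The supremum is over all finite sequences of batches $B_j\in\mathcal B$. By (2), $z=Jx_0$ for some $x_0$ with $|x_0|\le|z|/\sqrt\nu$. The points $x_{j+1}=x_j+d_j$ satisfy $z_j=Jx_j$, so they form a trajectory of the family $\{hJ^*BJ:B\in\mathcal B\}$. Since $h\|J\|^2\le1$, Lemma 2 gives $\Psi(z)\le C|z|$, with $C$ independent of $\zeta$.

Each $d_j$ is linear in $z$, so $\Psi$ is a seminorm. Prepending one step to a sequence shows that

$$\Psi(z+Jd)\le\Psi(z)-|d|\qquad\text{for }d=-hJ^*Bz,\ B\in\mathcal B. \tag{13}$$

Put $R_0=2Ca$ and $R=2R_0+a/M$. Choose $\delta>0$ such that

$$\delta\le\tau M^3,\qquad \delta\le\sqrt\nu/4,\qquad C\delta\,(2+M/\sqrt\nu)\le1/16 .$$

Lemma 1 gives (4) for all $\zeta\ge\zeta_0$, and none of these choices involves $T$. Consider the potential

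$$V(u)=|u|+2\Psi(e(u)).$$

Initially $V(0)\le R_0$. We show that, from any point with $V\le R_0$, neither a local step nor a full round increases $V$.

*A local step.* Let $V(w)\le R_0$ and $z=e(w)$. Compare the actual step $d'=-h\,De(w)^*Bz$ with the linear step $d=-hJ^*Bz$. By (4) and (2),

$$|d'-d|\le\delta h|Bz|\le\delta|d|/\sqrt\nu .$$

With (13), this gives $|d'|\le\frac54|d|\le2\Psi(z)$, so $|w+d'|\le V(w)\le R$. Hence (5) applies, and

$$|e(w+d')-z-Jd|\le\delta|d'|+M|d'-d|\le\delta\,(2+M/\sqrt\nu)\,|d| .$$

By (13) and the choice of $\delta$,

$$\Psi(e(w+d'))\le\Psi(z)-\tfrac{15}{16}|d|\le\Psi(z)-\tfrac34|d'|. \tag{14}$$

In particular, $V(w+d')\le V(w)$.

*A full round.* Let the round start at $u$ with $V(u)\le R_0$, and put $\Delta=\sum_kp_k|u_k^r-u|$. By the preceding paragraph, all local iterates lie in the ball, and so does the average $u^+$. Also $|u^+-u|\le\Delta$.

By (5), both $e(u^+)$ and $\sum_kp_ke(u_k^r)$ lie within $\delta\Delta$ of $e(u)+J(u^+-u)$. Using the convexity of $\Psi$, and then summing (14) along each client's path, gives

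$$\Psi(e(u^+))\le\sum_kp_k\Psi(e(u_k^r))+2C\delta\Delta\le\Psi(e(u))-\tfrac34\Delta+\tfrac1{16}\Delta\le\Psi(e(u))-\tfrac12\Delta .$$

Hence $V(u^+)\le V(u)$.

For every sequence of batches and every $t$, it follows that $|u_t|\le R_0$ and, by (5), $|e(u_t)|\le a+MR_0$. Thus $|u_t|+|e(u_t)|/M\le R$. Proposition 1 applies in every round, and (9) holds for all $t$. $\square$

### A.4 The Remaining Cases

The existence statement of Song et al., read literally, includes two cases outside construction (8).

*No choice of $W_1^0$ has $\underline\alpha_0>0$.* This happens, for example, when two inputs coincide, and zero loss may then be unattainable. Here $\mu'=0$, so the claim is only that the expected loss does not exceed $\Phi(\theta^0)$. It holds with $\theta^0=0$, where every mini-batch gradient vanishes.

*$L=2$ and $\underline\alpha_0>0$.* There are no later layers to enlarge, but a warm start gives the statement. Put $W_2^\star=H^\top(HH^\top)^{-1}Y$, and take $s=1$ and $J=DF_2(W_1^0,W_2^\star)$. Since $|J^*z|\ge|H^\top z|$, (2) holds with $\nu=\underline\alpha_0^2$. Let $W_2^0\to W_2^\star$ and set $a=|e(0)|$, which tends to $0$. The radius $R$ in A.3 then tends to $0$ while $\delta$ stays fixed. Thus (4) eventually holds by continuity of $DF_2$, and A.3 gives (9) for all $t$.
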